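\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand\R{\mathbb{R}}
\newcommand\eps{\epsilon}
\newcommand\lmin{\lambda_{\min}}
\newcommand\lmax{\lambda_{\max}}
\newcommand\hv{\hat{v}}
\newcommand\hl{\hat{\lambda}}
\newcommand\tT{\tilde{T}}
\newcommand\tE{\tilde{E}}

\title{A Short Analysis of the Robust Tensor Power Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short, elementary proof of the perturbation theorem of
Anandkumar, Ge, Hsu, Kakade, and Telgarsky for the tensor power method with
random restarts and deflation. The proof follows the margin by which one
squared coordinate of the iterate exceeds all the others. A power iteration
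squares the distance from this margin to one, up to an additive error
proportional to the noise, and it does so from the first step. One scalar
recursion therefore replaces the three-phase convergence analysis of the
original. Initialization is handled by a change of variables, and deflation by
a two-term identity. The algorithm, the order of the noise tolerance, and the
doubly logarithmic dependence of the iteration count on the accuracy are
unchanged, while the error bounds and the number of restarts are smaller.
\end{abstract}

\section{Introduction}

Power iteration is a classical way to compute an eigenvector of a matrix, and
it extends naturally to symmetric tensors \citep{LMV00}. The extension is
useful in statistics because, for many latent variable models, a suitably
transformed third moment has the form $T=\sum_{i=1}^k\lambda_i v_i^{\otimes 3}$
with orthonormal $v_i$, and the pairs $(v_i,\lambda_i)$ determine the model
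parameters. One finds a pair by iterating from several random starting points,
subtracts it from the tensor, and repeats.

The difficulty is that data provide only a perturbed tensor $T+E$, which
generally has no such decomposition. The main theorem of
\citet[Theorem 5.1]{AGHKT14} says that the procedure succeeds nonetheless: if
$\|E\|\le\eps$ and $\eps$ is at most a small multiple of $\lmin/k$, then each
$v_i$ is recovered to within $8\eps/\lambda_i$ and each $\lambda_i$ to within
$5\eps$. The method and its guarantee remain standard tools
\citep[\emph{e.g.},][]{JGKA19,RD24,CW26}, but the proof is long. Its
convergence analysis tracks coordinate ratios, an angle, a separation parameter
and a relative noise level through three phases, and substantial further
calculations are needed for initialization and deflation.

\subsection{Contributions}

We prove the same theorem, for the same algorithm, in a slightly stronger form
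(Theorem~\ref{thm:main}). Let $\lambda_1$ be the largest coefficient not yet
recovered, and for a unit vector $\theta=\sum_i\theta_iv_i$ put
\begin{equation}\label{eq:D}
D(\theta)\ :=\ 1-\Bigl(\theta_1^2-\max_{i\ne1}\theta_i^2\Bigr)
\ =\ \sum_{i\ne1}\theta_i^2+\max_{i\ne1}\theta_i^2 .
\end{equation}
The proof rests on three observations.

First, a power iteration $\theta\mapsto\theta'$ with relative noise $\delta$
satisfies
\[
D(\theta')\le D(\theta)^2+8\delta
\qquad\text{whenever}\qquad D(\theta)\le 1-8\delta .
\]
Neither the dimension nor the other coefficients appear here, and there is no
slow initial phase to treat separately.

Second, $D$ is homogeneous in $(\theta_2,\dotsc,\theta_k)$. By symmetry, a
random start has $D\le1$ with probability $1/k$, and rescaling this event gives
$D\le1-1/k$ with probability at least $1/(3k)$. No tail or concentration bounds
are needed.

Third, the error left by each deflation step is a sum of two terms. The first
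terms are mutually orthogonal and the second carry summable weights, so the
errors do not accumulate.

\subsection{Related Work}

We review the analyses closest to ours and indicate what we take from them.

\subsubsection{Power Iterations}

The division of the proof into initialization, iteration, deflation and an
induction over the components is that of \citet[Appendix B]{AGHKT14}. We also
use their argument that the restart with the largest objective value lies near
some component. Quadratic contraction close to a component is well known; see
also \citet{AGJ14}. We have not seen the potential \eqref{eq:D}, or the scaling
argument for it, in earlier work.

\citet{WTSA15} adapt the original analysis to sketched tensors. \citet{WA16}
give a different analysis that tolerates more noise when the noise is
structured, and \citet{DSY23} extend it to higher orders, tracking the tangent
of an angle together with the coordinate ratios. These last two works obtain a
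linear rate, so their iteration counts grow as $\log(1/\eps)$ rather than
$\log\log(1/\eps)$. Both state a restart count of order $k\log k$, and we claim
no priority for that order. \citet{BRV18} treat a much wider class of
functions, using a different algorithm that makes occasional random jumps.

\subsubsection{Deflation}

The insight that deflation errors are of lower order near the components still
to be recovered is due to \citet[Lemma B.5]{AGHKT14}. \citet{MHG15} extend that
lemma to higher orders, splitting the recovered components into two classes
according to their correlation with the current vector. Their theorem allows
$\eps$ of order $\lmin/\sqrt{k}$, but assumes that best rank-one approximations
are computed exactly. The expansion around a component in our refinement step
also appears in the proof of their Theorem 2.2. \citet{AY20} prove perturbation
bounds that refer to no algorithm, and \citet{AY25} analyze power iteration
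with deflation from warm starts. Our Lemma~\ref{lem:deflation} is a short route
to the known deflation phenomenon.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:power} treats the
noiseless iteration and states the theorem. Section~\ref{sec:discussion}
derives the original formulation from it. The proof is in
Appendix~\ref{app:analysis}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $k\ge2$, the vectors $v_1,\dotsc,v_k$ form an orthonormal basis of
$\R^k$, and
\[
T=\sum_{i=1}^k\lambda_iv_i^{\otimes3},\qquad \lambda_i>0 .
\]
The smallest and largest coefficients are $\lmin$ and $\lmax$. Coordinates
always refer to this basis, so $u_i:=v_i^\top u$. For $S\subseteq[k]$ we write
$u_S:=(u_i)_{i\in S}$. Vector norms are Euclidean unless marked otherwise.

We regard a symmetric third-order tensor $A$ as a trilinear form, and write
$A(I,u,u)$ for the vector with coordinates $A(v_i,u,u)$. Thus
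\[
T(I,u,u)=\sum_i\lambda_iu_i^2v_i,\qquad T(u,u,u)=\sum_i\lambda_iu_i^3 .
\]
The operator norm is $\|A\|:=\sup_{\|u\|=1}|A(u,u,u)|$. By a classical theorem
of \citet{Banach38}, a symmetric $A$ satisfies $|A(x,y,z)|\le\|A\|$ for all
unit vectors $x,y,z$. In particular,
\begin{equation}\label{eq:banach}
\|A(I,u,u)\|\le\|A\|\qquad\text{for all unit vectors }u .
\end{equation}
This fact, which the original proof also uses, is the only result we quote.

\section{Tensor Power Method}\label{sec:power}

A \emph{power iteration} for a symmetric tensor $\tT$ is the map
\[
\theta\ \mapsto\ \theta':=\frac{\tT(I,\theta,\theta)}{\|\tT(I,\theta,\theta)\|}
\]
on unit vectors. If the denominator vanishes, $\theta'$ may be any unit vector.
We begin with the case $\tT=T$, which contains the main idea.

\subsection{Convergence Analysis without Noise}

For a unit vector $\theta$, put
\begin{equation}\label{eq:abg}
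a:=\theta_1^2,\qquad b:=\max_{i\ne1}\theta_i^2,\qquad g:=a-b=1-D(\theta).
\end{equation}
We call $g$ the \emph{margin} of $\theta$. The next lemma controls the
normalization in a power iteration.

\begin{lem}\label{lem:fourth}
If $g\ge0$, then $\sum_i\theta_i^4\le\frac12(a+b)(1+g^2)$.
\end{lem}
\begin{proof}
We have $\sum_i\theta_i^4\le a^2+b(1-a)$. Since $0\le g\le a+b\le1$,
\[
(a+b)(1+g^2)-2\bigl(a^2+b(1-a)\bigr)=g(1-g)(1-a-b)\ge0 . \qedhere
\]
\end{proof}

Suppose that $\lambda_1=\lmax$ and $g\ge0$. The vector
$w:=T(I,\theta,\theta)/\lambda_1$ has $w_1=a$ and $0\le w_i\le\theta_i^2\le b$
for $i\ne1$. Hence the margin of $\theta'=w/\|w\|$ is at least
\[
\frac{a^2-b^2}{\sum_i\theta_i^4}\ \ge\ \frac{2g}{1+g^2}
\ =\ 1-\frac{(1-g)^2}{1+g^2},
\]
and so $D(\theta')\le D(\theta)^2$. This one inequality says both that a small
margin nearly doubles and that the eventual convergence is quadratic.

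\subsection{Perturbation Analysis}

Algorithm~\ref{alg:power} is the robust tensor power method of \citet{AGHKT14}.

\begin{algorithm}[ht]
\caption{Robust tensor power method \citep{AGHKT14}}
\label{alg:power}
\begin{algorithmic}[1]
\REQUIRE a symmetric tensor $\tT\in\R^{k\times k\times k}$ and positive
integers $L$ and $N$.
\STATE \emph{Search.} From each of $L$ independent, uniformly random unit
vectors, run $N$ power iterations.
\STATE \emph{Selection.} Among the $L$ endpoints, keep one that maximizes
$\tT(\theta,\theta,\theta)$.
\STATE \emph{Refinement.} Run $N$ more power iterations from that point. Call
the result $\hv$, and let $\hl:=\tT(\hv,\hv,\hv)$.
\RETURN the pair $(\hv,\hl)$ and the deflated tensor $\tT-\hl\hv^{\otimes3}$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $T$ be as in Section~\ref{sec:prelim}, let $E$ be a symmetric tensor with
$\|E\|\le\eps$, and let $\eta\in(0,1)$. Assume
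\[
0<\eps\le10^{-5}\cdot\frac{\lmin}{k},\qquad
N\ge\log_2\Bigl(2k\ln\frac{\lmax}{\eps}\Bigr),\qquad
L\ge3k\ln\frac{k}{\eta}.
\]
Run Algorithm~\ref{alg:power} $k$ times, starting from $T+E$ and passing each
deflated tensor to the next call, and let $(\hv_j,\hl_j)$ be the $j$-th pair
returned. Then, with probability at least $1-\eta$, some permutation $\pi$ of
$[k]$ satisfies
\[
\|\hv_j-v_{\pi(j)}\|\le\frac{5\eps}{\lambda_{\pi(j)}},\qquad
|\hl_j-\lambda_{\pi(j)}|\le2\eps\qquad\text{for all }j\in[k],
\]
and moreover
\[
\Bigl\|T-\sum_{j=1}^k\hl_j\hv_j^{\otimes3}\Bigr\|\le19\eps .
\]
\end{thm}

Appendix~\ref{app:analysis} contains the proof. The constants were chosen to
keep the arithmetic easy.

\section{Discussion}\label{sec:discussion}

We check that Theorem~\ref{thm:main} contains the original theorem, and record
the resulting running time.

\subsection{Comparison with the Original Statement}

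Theorem 5.1 of \citet{AGHKT14} has the same conclusions, with $8,5,55$ in place
of $5,2,19$. Its hypotheses, for unspecified universal constants
$C_1,C_2,C_3>0$, are $\eps\le C_1\lmin/k$,
$N\ge C_2(\log k+\log\log(\lmax/\eps))$, and
\begin{equation}\label{eq:origL}
\sqrt{\frac{\ln M}{\ln k}}
\Biggl(1-\frac{\ln\ln M+C_3}{4\ln M}-\sqrt{\frac{\ln8}{\ln M}}\Biggr)
\ \ge\ 1.02\Biggl(1+\sqrt{\frac{\ln4}{\ln k}}\Biggr),
\qquad M:=\frac{L}{\log_2(k/\eta)} .
\end{equation}
This condition presupposes $k\ge2$. We read it with $M\ge2$, as in their Lemma
B.1, from which it is taken.\footnote{The restriction on $M$ is not repeated in
their theorem, but it cannot simply be dropped. The left side of
\eqref{eq:origL} tends to $+\infty$ as $M\downarrow1$, and for $M<2$ the
conclusion can fail. Take $E=0$, $\eps$ small, and coefficients
$(2,2,1,\dotsc,1)$, with $k$ so large that, with probability at least $3/4$, a
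random start has its largest $\lambda_i|\theta_i|$ at some $i\ge3$. Such a run
keeps this property and ends with objective value at most $1$. With a
probability $c>0$ independent of $L$, the first start stays for $2N$ steps near
the fixed point $(v_1+v_2)/\sqrt2$, whose value is $\sqrt2$. So the first call
fails with probability at least $c(3/4)^{L-1}$, which exceeds
$\eta=k2^{-L/M}$ for large $L$.}

Take $C_1=10^{-5}$, $C_2=3$ and $C_3=1$. Our conditions on $\eps$ and $N$ then
hold. The parenthesis on the left of \eqref{eq:origL} is at most $1$, so
$\sqrt{\ln M}\ge\sqrt{\ln k}+\sqrt{\ln4}$, and hence $M\ge4k$. Therefore
$L\ge4k\log_2(k/\eta)\ge3k\ln(k/\eta)$, and the original theorem follows.

\subsection{Computational Complexity}

One power iteration on a dense tensor costs $O(k^3)$ operations. With the
smallest $L$ and $N$ allowed by Theorem~\ref{thm:main}, the whole decomposition
costs
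\[
O\Bigl(k^5\log(k/\eta)\,\bigl(\log k+\log\log(\lmax/\eps)\bigr)\Bigr).
\]
By comparison, \eqref{eq:origL} forces $M\ge k^{1.04}$. The extra power of $k$
is the price of asking one coordinate of a start to exceed the others by a
constant factor. We ask only for an additive margin of $1/k$ between their
squares.

\appendix

\section{Analysis of the Robust Power Method}\label{app:analysis}

This appendix proves Theorem~\ref{thm:main}. Appendix~\ref{app:init} finds a
start with margin $1/k$. Appendix~\ref{app:iter} adds noise to the inequality
$D(\theta')\le D(\theta)^2$ and solves the resulting recursion.
Appendix~\ref{app:deflation} bounds the deflation error, and
Appendix~\ref{app:main} applies these facts to the three steps of the
algorithm.

\subsection{Initialization}\label{app:init}

\begin{lem}\label{lem:init}
A uniformly random unit vector $\theta\in\R^k$ satisfies $D(\theta)\le1-1/k$
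with probability at least $1/(3k)$.
\end{lem}
\begin{proof}
The vector $y:=(\theta_2,\dotsc,\theta_k)$ has a density $f(y)$ proportional to
$(1-\|y\|^2)^{-1/2}$ on the unit ball of $\R^{k-1}$, and
$D(\theta)=\|y\|^2+\|y\|_\infty^2$. The set
$B:=\{y:\|y\|^2+\|y\|_\infty^2\le1\}$ is the event that $\theta_1^2$ is the
largest squared coordinate, so it has probability $1/k$. The event in the lemma
is $cB$, where $c:=\sqrt{1-1/k}$.

For $y\in B$ we have $1-\|y\|^2=\theta_1^2\ge1/k$, and so
$1-\|cy\|^2\le1-\|y\|^2+1/k\le2(1-\|y\|^2)$. Thus $f(cy)\ge f(y)/\sqrt2$ on
$B$. Since $c^{k-1}\ge e^{-1/2}$,
\[
\Pr[y\in cB]=c^{k-1}\int_Bf(cy)\,dy\ \ge\ \frac1{\sqrt{2e}}\cdot\frac1k
\ \ge\ \frac1{3k}. \qedhere
\]
\end{proof}

\subsection{Tensor Power Iterations}\label{app:iter}

\begin{lem}\label{lem:step}
Let $\delta>0$, and let $\theta$ be a unit vector with $D(\theta)\le1-8\delta$.
Let $w=\sum_i\mu_i\theta_i^2v_i+z$, where $0\le\mu_i\le\mu_1=1$ and
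$\|z\|\le\delta$. Then $w_1>0$ and
\[
D(w/\|w\|)\le D(\theta)^2+8\delta .
\]
\end{lem}
\begin{proof}
In the notation \eqref{eq:abg}, $a\ge g\ge8\delta$. We have
$w_1\ge a-\delta>0$ and $|w_i|\le b+\delta$ for $i\ne1$. Also,
$n:=(\sum_i\theta_i^4)^{1/2}\ge a\ge g$, so $\|w\|\le n+\delta\le n(1+\delta/g)$.
By Lemma~\ref{lem:fourth} and the inequality $(1+x)^{-2}\ge1-2x$ for $x\ge0$,
the margin of $w/\|w\|$ is at least
\[
\frac{(a-\delta)^2-(b+\delta)^2}{n^2(1+\delta/g)^2}
=\frac{a+b}{n^2}\cdot\frac{g-2\delta}{(1+\delta/g)^2}
\ \ge\ \frac{2(g-4\delta)}{1+g^2}
=1-\frac{(1-g)^2+8\delta}{1+g^2}.
\]
The claim follows because $1-g=D(\theta)$.
\end{proof}

We use the following recursion twice, once for the search and once for the
refinement.

\begin{lem}\label{lem:recursion}
Let $0<\Delta\le1/(4k)$. Let $x_0,x_1,\dotsc$ be non-negative numbers such that
$x_0\le1-1/k$, and $x_{t+1}\le x_t^2+\Delta$ whenever $x_t\le1-\Delta$. Then,
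for all $t$,
\[
x_t\le1-\Delta\qquad\text{and}\qquad x_t\le2\Delta+\exp\bigl(-2^t/(2k)\bigr).
\]
\end{lem}
\begin{proof}
Let $q:=1-1/(2k)$. Both claims follow from
\[
x_t\le4\Delta\cdot\tfrac12+(1-4\Delta)\,q^{2^t},
\]
which we prove by induction. For $t=0$, the right side is at least
$q-2\Delta\ge1-1/k$. If the bound holds for $t$, then $x_t\le1-2\Delta$, and
convexity of the square gives $x_t^2\le\Delta+(1-4\Delta)q^{2^{t+1}}$. Adding
$\Delta$ gives the bound for $t+1$.
\end{proof}

\subsection{Deflation}\label{app:deflation}

Call a pair $(\hv,\hl)$ \emph{accurate for $i$} if $\hv$ is a unit vector,
$\|\hv-v_i\|\le5\eps/\lambda_i$, and $|\hl-\lambda_i|\le2\eps$.

\begin{lem}\label{lem:deflation}
Assume $\eps\le\lmin/(1000\sqrt k)$. Let $S\subseteq[k]$, let $(\hv_i,\hl_i)$
be accurate for $i$ for each $i\in S$, and put
$F:=\sum_{i\in S}(\lambda_iv_i^{\otimes3}-\hl_i\hv_i^{\otimes3})$. Then every
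unit vector $u$ satisfies
\[
\|F(I,u,u)\|\le\bigl(18\|u_S\|+0.1\bigr)\eps .
\]
\end{lem}
\begin{proof}
Write $\hat u_i:=\hv_i^\top u$ for $i\in S$. Then
\[
F(I,u,u)=\sum_{i\in S}\lambda_i(u_i-\hat u_i)(u_i+\hat u_i)\,v_i
+\sum_{i\in S}\hat u_i^2\,(\lambda_iv_i-\hl_i\hv_i).
\]
Accuracy gives $\lambda_i|u_i-\hat u_i|\le5\eps$ and
$\|\lambda_iv_i-\hl_i\hv_i\|\le7\eps$. The first of these implies
$\|\hat u_S-u_S\|\le5\sqrt k\,\eps/\lmin\le0.005$, so both $\|u_S\|$ and
$\|\hat u_S\|$ are at most $h:=\|u_S\|+0.005\le1.005$. Using orthonormality in
the first sum and the triangle inequality in the second,
\[
\|F(I,u,u)\|\le5\eps\cdot2h+7\eps h^2\le18\eps h . \qedhere
\]
\end{proof}

\subsection{Proof of the Main Theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the calls made so far, and suppose that they returned one accurate
pair for each index in a set $S\subsetneq[k]$, which is initially empty. We
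show that, with probability at least $1-\eta/k$, the next call returns a pair
accurate for some $j\notin S$. A union bound over the $k$ calls then yields
$\pi$, and Lemma~\ref{lem:deflation} with $S=[k]$ yields the bound $19\eps$.

The input to the call is $\tT=R+\tE$, where
$R:=\sum_{i\notin S}\lambda_iv_i^{\otimes3}$ and $\tE:=E+F$, with $F$ as in
Lemma~\ref{lem:deflation}. By that lemma and \eqref{eq:banach},
\begin{equation}\label{eq:noise}
\|\tE(I,u,u)\|\le\bigl(18\|u_S\|+1.1\bigr)\eps\le20\eps
\qquad\text{for all unit vectors }u .
\end{equation}
Relabel the indices so that $1\notin S$ and
$\lambda_1=\max_{i\notin S}\lambda_i$, and set
\[
\delta:=20\eps/\lambda_1\le2\cdot10^{-4}/k\le10^{-4}.
\]
The hypothesis on $N$ says that $\exp(-2^N/(2k))\le\eps/\lmax$.

\medskip\noindent\emph{Search.}
By Lemma~\ref{lem:init}, some start has $D\le1-1/k$, except with probability at
most $e^{-L/(3k)}\le\eta/k$. Fix such a start; the rest of the argument is
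deterministic. By \eqref{eq:noise}, the vector
$w=\tT(I,\theta,\theta)/\lambda_1$ has the form required in
Lemma~\ref{lem:step}, with $\mu_i=0$ for $i\in S$. So Lemma~\ref{lem:recursion}
applies, with $\Delta=8\delta$, to the values of $D$ along this run. By the two
lemmas, its endpoint $\theta$ has $\theta_1>0$ and
\[
1-\theta_1^2\le D(\theta)\le16\delta+\eps/\lmax\le17\delta .
\]
Since $\theta_1^3\ge1-\frac32(1-\theta_1^2)$, we get
\[
R(\theta,\theta,\theta)\ge\lambda_1\bigl(\theta_1^3-(1-\theta_1^2)\bigr)
\ge(1-43\delta)\lambda_1 .
\]

\medskip\noindent\emph{Selection.}
By \eqref{eq:noise}, the cubic forms of $\tT$ and $R$ differ by at most
$\delta\lambda_1$ on the unit sphere. The selected endpoint $u$ therefore
satisfies
\[
\sum_{i\notin S}(\lambda_iu_i)\,u_i^2=R(u,u,u)\ge(1-45\delta)\lambda_1
\ge0.995\,\lambda_1 .
\]
The weights $u_i^2$ sum to at most $1$, so $\lambda_ju_j\ge0.995\,\lambda_1$
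for some $j\notin S$. As $u_j\le1$ and $\lambda_j\le\lambda_1$, it follows that
\begin{equation}\label{eq:selected}
\lambda_1\le1.1\,\lambda_j\qquad\text{and}\qquad
\|u-v_j\|=\sqrt{2(1-u_j)}\le0.1 .
\end{equation}

\medskip\noindent\emph{Refinement.}
Put $\rho:=\eps/\lambda_j\le10^{-5}/k$. Now let $u$ be any unit vector, and
write $d:=\|u-v_j\|$ and $w:=\tT(I,u,u)/\lambda_j$. Then
\[
w-v_j=-(1-u_j^2)\,v_j
+\sum_{i\notin S\cup\{j\}}\frac{\lambda_i}{\lambda_j}\,u_i^2v_i
+\frac{\tE(I,u,u)}{\lambda_j}.
\]
We have $\|u_S\|^2\le\sum_{i\ne j}u_i^2=1-u_j^2\le d^2$. Hence, by
\eqref{eq:noise} and the bound $\lambda_1\le1.1\lambda_j$,
\begin{equation}\label{eq:local}
\|w-v_j\|\le2.1\,d^2+(18d+1.1)\rho\le2.5\,d^2+1.2\,\rho ,
\end{equation}
where the last step uses $18d\rho\le0.3d^2+270\rho^2$. The next iterate $u'$
satisfies $\|u'-w\|=\bigl|1-\|w\|\bigr|\le\|w-v_j\|$, and so
\[
5\|u'-v_j\|\le10\|w-v_j\|\le(5d)^2+12\rho .
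\]
Thus Lemma~\ref{lem:recursion} applies, with $\Delta=12\rho$, to the values of
$5d$ along the refinement; by \eqref{eq:selected}, the initial value is at most
$1/2\le1-1/k$. At the final iterate $u=\hv$ it gives
$5d\le24\rho+\eps/\lmax\le25\rho$, that is,
\[
\|\hv-v_j\|\le5\eps/\lambda_j .
\]
For this same $u$ we have $\hl=\lambda_j\,u^\top w$ and $1-u_j=d^2/2$. By
\eqref{eq:local},
\[
\frac{|\hl-\lambda_j|}{\lambda_j}\le\|w-v_j\|+(1-u_j)\le3d^2+1.2\rho
\le75\rho^2+1.2\rho\le2\rho .
\]
So $(\hv,\hl)$ is accurate for $j$, as required.
\end{proof}

\end{document}
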